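# Finite-length corrections to the Tracy–Widom and Airy laws for the free energy of one-dimensional directed polymers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rescaled free energy of a directed polymer of length $t$ in a white-noise potential converges, as a function of the end point, to the Airy$_2$ process, whose marginal is the Tracy–Widom law. We quantify this convergence. For any fixed finite set of distinct rescaled end points, the joint law has an asymptotic expansion to all orders in $t^{-1/3}$, valid in total variation. The distance to the limit is of exact order $t^{-1/3}$. The first two corrections are those produced by one Gumbel shift common to all end points. For two or more points, the remainder is of exact order $1/t$. We also bound the Kolmogorov distance by $Cm^2t^{-1/3}$ for $m$ arbitrarily placed end points. For a free end in a Hölder boundary potential of restricted growth, we obtain the rate $t^{-2/9}\log^2t$ in the Lévy metric.

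**Contents**

I. Introduction
II. Mapping to free bosons
III. The joint distribution of the free energies
IV. Many end points and general boundary conditions
V. Conclusions
Appendix A: The cluster series
Appendix B: From the chain to the continuum polymer

## I. Introduction

An elastic line in a quenched random potential is the basic equilibrium model of the Kardar–Parisi–Zhang (KPZ) class. When the potential is a space-time white noise $\eta$, the partition function of a line of length $t$ joining $0$ to $x$ is the Itô solution of
$$\partial_tZ=\tfrac12\partial_x^2Z+\eta Z,\qquad Z(0,x)=\delta(x).$$
The temperature and the disorder strength have been absorbed into $t$; in the notation of [1], $t=\beta^5u^2L$. Up to sign, the fluctuating part of the free energy is
$$h(\xi)=\frac1\gamma\Big(\log Z(t,2\gamma^2\xi)+\frac t{24}\Big)+\xi^2,\qquad \gamma=(t/2)^{1/3}.$$

Dotsenko [1] and Calabrese, Le Doussal and Rosso [2] summed the replica Bethe ansatz series and found that $h(0)$ tends to the GUE Tracy–Widom law. Sasamoto and Spohn [3] and Amir, Corwin and Quastel [4] reached this result through the exclusion process, and [4] gives a complete proof. It is now known that the whole process $h$ converges to the Airy$_2$ process $\mathcal A$ of [5], and that general boundary conditions lead to the KPZ fixed point [6].

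The proofs in [6] give no rate. For one end point, the correction of order $t^{-1/3}$ was found in [3]; see also [7]. For several end points, the replica series contains a cross term that couples all clusters attached to different points. This term has been dropped, or sent to its limit term by term [8]. It also obstructs the summation of the corresponding lattice series [9, 10]. We know of no published rate for two or more end points, or for general boundary conditions.

For $\xi_1<\dots<\xi_m$, write $\mathbf h=(h(\xi_i))_i$ and $\mathbf A=(\mathcal A(\xi_i))_i$. Let $P_\gamma(r)$ and $F(r)$, $r\in\mathbb R^m$, be their distribution functions. Put $\xi_{ij}=\xi_j-\xi_i$, $\partial_i=\partial/\partial r_i$ and $\partial=\sum_i\partial_i$. A scalar added to a vector is added to every coordinate. Let $d(\cdot,\cdot)$ be the total variation norm of the difference of two laws.

**Theorem 1.** *Fix $m\ge1$ and $\xi_1<\dots<\xi_m$. There are smooth functions $f_0,f_1,\dots$, given by (11) and (13) below, with $f_0$ the density of $\mathbf A$, such that for all $K\ge1$, $b\ge0$ and $\gamma\ge1$,*
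$$\int_{\mathbb R^m}e^{b|r|}\,\Big|\mathbb P(\mathbf h\in dr)-\sum_{k<K}\gamma^{-k}f_k(r)\,dr\Big|\le C_{K,b,\xi}\,\gamma^{-K}.\tag{1}$$
*Let $G$ be a single standard Gumbel variable independent of $\mathbf A$, and let $c_E=\mathbb EG$ be Euler's constant. Then*
$$\begin{aligned}d(\mathbf h,\mathbf A)&=c_E\|\partial f_0\|_1\,\gamma^{-1}+O(\gamma^{-2}),\\ d(\mathbf h,\mathbf A-c_E/\gamma)&=\tfrac{\pi^2}{12}\|\partial^2f_0\|_1\,\gamma^{-2}+O(\gamma^{-3}),\\ d(\mathbf h,\mathbf A-G/\gamma)&=\zeta(3)\|\mathcal Lf_0\|_1\,\gamma^{-3}+O(\gamma^{-4}),\end{aligned}\tag{2}$$
*where*
$$\mathcal L=\frac13\Big(\sum_i\partial_i^3-\partial^3\Big)+\sum_{i<j}\big(\partial_j\partial_{\xi_i}-\partial_i\partial_{\xi_j}-2\xi_{ij}\partial_i\partial_j\big).$$
*The first two constants in (2) are positive. The third is positive exactly when $m\ge2$.*

The case $m=K=1$ already contains the main result of [1]. The next theorem allows the end points to merge and their number to grow.

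**Theorem 2.** *There is an absolute constant $C$ such that for all $\gamma\ge2$, all $m$, all end points and all $r$:*

*(a) $|P_\gamma(r)-F(r)|\le Cm^2/\gamma$.*

*(b) $F(r-\epsilon)-\epsilon\le P_\gamma(r)\le F(r+\epsilon)+\epsilon$, where $\epsilon=C\gamma^{-2/3}\log^2(m\gamma)$.*

**Corollary 3.** *Let $B>0$ and $\alpha\in(0,1]$. Suppose that $\varphi(\xi)\le B+\xi^2/2$, and that $|\varphi(\xi)-\varphi(\xi')|\le B(1+|\xi|)^B|\xi-\xi'|^\alpha$ whenever $|\xi-\xi'|\le1$. For $\gamma\ge2$, the Lévy distance between the laws of*
$$\frac1\gamma\log\int e^{\gamma(h(\xi)-\xi^2+\varphi(\xi))}d\xi\qquad\text{and}\qquad\sup_\xi\big(\mathcal A(\xi)-\xi^2+\varphi(\xi)\big)$$
*is at most $C_\varphi\gamma^{-2/3}\log^2\gamma$.*

These are the one-point laws of the rescaled KPZ equation and of the KPZ fixed point with initial profile $\varphi$.

The proofs approximate $h$ by a stationary $q$-Whittaker process [11], written in the operator formalism familiar from Schur processes [12]. Its transfer operator is a free boson contraction, so high energies can be discarded before any series is expanded. The exact input is a one-point identity of Imamura, Mucciconi and Sasamoto [13], related to those of [14]. Parameters in geometric progression, and the time inversion of Appendix B, appear in [15].

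Section II sets up the mapping. Sections III and IV prove the theorems, and the appendices contain the continuum limits.

## II. Mapping to free bosons

Fix $\gamma\ge1$. The lattice parameter is $\delta\to0$, and
$$\varepsilon=\delta^5,\quad q=e^{-\varepsilon},\quad\tau=\frac\varepsilon\gamma,\quad\theta=\frac2{\gamma^3\delta},\quad\nu_n=\frac1{n(1-q^n)},\quad\rho_n=\frac{q^{n\theta/2}}{1-q^{n\delta}}.$$

### 1. Two stationary chains

Let $\mathcal F$ be the completion of the symmetric functions in the Macdonald $(q,0)$ scalar product [16, Ch. VI]. The normalized $q$-Whittaker functions $e_\lambda$ form an orthonormal basis. For sequences, put $\langle b,b'\rangle=\sum\nu_n\bar b_nb'_n$. The coherent states
$$\mathcal E(b)=\exp\sum_n\nu_nb_np_n=\sum_\lambda e_\lambda\big|_{p_n=b_n}\,e_\lambda$$
satisfy $\langle\mathcal E(b),\mathcal E(b')\rangle=e^{\langle b,b'\rangle}$. Hence the Weyl operator
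$$\mathcal W\mathcal E(b)=e^{-\langle\rho,\rho\rangle/2-\langle\rho,b\rangle}\mathcal E(\rho+b)$$
is unitary. With $L$ the degree operator, set
$$T=\mathcal Wq^{\delta L}\mathcal W^{-1},\qquad\Omega=\mathcal W1.$$

Writing $\rho'_n=q^{n\theta/2}$, one finds $T\mathcal E(b)=e^{\langle\rho',b-\rho\rangle}\mathcal E\big((\rho'_n+q^{n\delta}b_n)_n\big)$. By the branching and Pieri rules, this says that
$$T(\lambda,\lambda')=\text{const}\sum_\kappa U(\lambda,\kappa)\,q^{\delta|\kappa|}\,U(\lambda',\kappa),\qquad U(\lambda,\kappa)=\big(P_{\lambda/\kappa}Q_{\lambda/\kappa}\big)^{1/2},\tag{3}$$
where the skew functions are evaluated at the single variable $q^{\theta/2}$. Thus $T$ is a self-adjoint contraction with nonnegative entries, and it fixes the positive unit vector $\Omega$. It defines a stationary Markov chain $(\lambda^k)_{k\in\mathbb Z}$ with
$$\mathbb E\prod_iO_i(\lambda^{k_i})=\langle\Omega,O_1T^{k_2-k_1}O_2\cdots O_m\Omega\rangle.\tag{4}$$

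Repeat the construction with the Hall scalar product, the Schur basis, $\tilde\nu_n=1/n$ and $\tilde\rho_n=\rho_n/(1-q^n)$. Mark the resulting objects by a tilde. Now $\tilde U(\mu,\kappa)=s_{\mu/\kappa}(q^{\theta/2},q^{\theta/2+1},\dots)\ge0$, and we obtain a second stationary chain $(\mu^k)$.

With $c=2\tau\sum n\nu_n\rho_n$, define
$$H(\lambda)=\tau\lambda_1-c-\gamma^{-1}\log(1-q),\qquad y_j(\mu)=\tau(\mu_j-j+1)-c.$$

**Lemma 4.** *Let $k_i=\lfloor\xi_i/(\gamma\delta)\rfloor$. As $\delta\to0$, (i) $(H(\lambda^{k_i}))_i\to\mathbf h$ in law, and (ii) $(y_1(\mu^{k_i}))_i\to\mathbf A$ in law.*

Part (i) is proved in Appendix B and part (ii) in Appendix A.

The *symbol* of a bounded operator $O$ is $O[b',b]=\langle\mathcal E(\bar b'),O\mathcal E(b)\rangle e^{-\langle\bar b',b\rangle}$. It determines $O$. The symbol of $\mathcal W^{-1}O\mathcal W$ is $O[\rho+b',\rho+b]$. For $\operatorname{Re}u>0$, the multiplication operators
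$$O_u=\frac1{(-(1-q)ue^{\gamma H};q)_\infty},\qquad\tilde O_u=\prod_{j\ge1}\frac1{1+ue^{\gamma y_j}}$$
are contractions, and
$$O_u[b',b]=\tilde O_u[\tilde b',\tilde b],\qquad\tilde b_n=b_n/(1-q^n).\tag{5}$$

To see this, first let $u>0$, and let $b,b'$ be the power sums of finite sets of variables in $(0,1)$. The left side is then an expectation under a $q$-Whittaker measure. By [13, Theorem 1.3 and Proposition 2.3], it equals $\det(1-\sigma K)$. Here $\sigma(y)=ue^{\gamma y}/(1+ue^{\gamma y})$, and $K$ is the correlation kernel of the Schur measure with parameters $\tilde b,\tilde b'$, recalled in Appendix A. This determinant is the right side of (5). The general case follows by comparing homogeneous parts and continuing analytically in $u$.

### 2. Clusters and the cross term

Let $g_p=\xi_{p+1}-\xi_p$, $\mathbf g=(g_p)$, $g=\min(1,g_1,\dots,g_{m-1})$ and $0<a\le g/8$. A configuration consists of $N$ *clusters*. Cluster $\alpha$ has a label $c_\alpha\in\{1,\dots,m\}$ and two variables, $z_\alpha\in a+i\mathbb R$ and $w_\alpha\in-a+i\mathbb R$. Put $v_\alpha=z_\alpha-w_\alpha$ and $\Lambda=\sum_\alpha(|z_\alpha|+|w_\alpha|)$. For a function $\Phi$ of the configuration, define
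$$[\![\Phi]\!]=\sum_{N\ge0}\frac{(-1)^N}{N!}\sum_{c_1,\dots,c_N}\int\prod_{\alpha=1}^N\frac{dz_\alpha dw_\alpha}{(2\pi i)^2}\frac{e^{(z_\alpha^3-w_\alpha^3)/3-r_{c_\alpha}v_\alpha}}{v_\alpha}\ \Phi.$$
We shall use
$$S=\prod_\alpha\frac{\pi v_\alpha/\gamma}{\sin(\pi v_\alpha/\gamma)},\qquad\mathcal C=\mathcal C(\mathbf g)=\det\Big[\frac1{z_\alpha+\xi_{c_\alpha}-w_\beta-\xi_{c_\beta}}\Big].$$
Let $\mathcal C_0$ be the product of the $m$ principal minors of $\mathcal C$ formed by clusters with equal labels.

The extended Airy kernel [5] at $(\xi_i,x;\xi_j,x')$ is the double integral of $e^{z^3/3-xz-w^3/3+x'w}/(z+\xi_i-w-\xi_j)$ over our contours. Expanding its Fredholm determinant gives
$$F(r)=[\![\mathcal C]\!].$$

For complex gaps with $\operatorname{Re}g_p\ge g/2$,
$$|\mathcal C|\le(m/a)^N.\tag{6}$$
Indeed, each entry has the form $1/(\beta_{c_\alpha c_\beta}+i(x_\alpha-x'_\beta))$, with real numbers $|\beta_{ij}|\ge2a$. It is therefore the Fourier transform at $x_\alpha-x'_\beta$ of a function that depends only on the two labels and is bounded by $e^{-2a|s|}$. So the matrix is a Gram matrix in $L^2(\mathbb R\times\{1,\dots,m\},e^{-2a|s|}ds)$ of two families of vectors with squared norms at most $m/a$. Hadamard's inequality gives (6).

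Next put
$$A_i(s)=\sum_{c_\alpha=i}(e^{sz_\alpha}-e^{sw_\alpha}),\qquad B_{ij}(s)=-A_i(s)A_j(-s),\qquad\nu(ds)=\frac{ds}{s(1-e^{-\gamma s})}.$$
For $s>0$,
$$\sum_{i<j}|B_{ij}(s)|\le s^2\Lambda^2e^{2as}.\tag{7}$$

A *boson* is a triple $(i,j,s)$ with $i<j$ and energy $s>0$. Given $n$ bosons, let $\ell_p$ be the total energy of those with $i\le p<j$. Fix $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. The cross term truncated at energy $E$ is
$$X_E=\sum_{n\ge0}\frac1{n!}\sum_{i_k<j_k}\int\prod_{k=1}^nB_{i_kj_k}(s_k)\,\nu(ds_k)\prod_{p=1}^{m-1}e^{-g_p\ell_p}\chi(\ell_p/E).$$
The integrand is supported in the simplex $\sum s_k\le2mE$, whose volume supplies a second factorial. By (7),
$$|X_E|\le\sum_n\frac{(C_E\Lambda)^{2n}}{(n!)^2}\le e^{2C_E\Lambda}.\tag{8}$$
Each cluster has Gaussian decay. Therefore $W^E(r):=[\![S\,\mathcal C_0X_E]\!]$ converges absolutely and is entire in $r$.

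**Lemma 5.** *Let $W(r)=\mathbb E\exp\big(-\sum_ie^{\gamma(h(\xi_i)-r_i)}\big)$. If $|\operatorname{Im}r_i|<\pi/(2\gamma)$ for all $i$, then $|W(r)-W^E(r)|\le me^{-gE}$.*

The proof is in Appendix A.

To use this lemma for large $\gamma$, split
$$\nu(ds)=\frac{ds}s+\frac{ds}{s(e^{\gamma s}-1)}.$$
Frullani's integral and Cauchy's determinant identity give
$$\mathcal C_0\exp\sum_{i<j}\int_0^\infty e^{-s\xi_{ij}}B_{ij}(s)\frac{ds}s=\mathcal C.$$
Write $\prod_p\chi(\ell_p)=\int\hat\chi(\omega)e^{-i\omega\cdot\ell}d\omega$. The Schwartz function $\hat\chi$ has integral one, and its higher moments vanish. For a fixed configuration, (7) lets us sum absolutely over the bosons of the first kind:
$$\mathcal C_0X_E=\sum_{n\ge0}\frac1{n!}\int\hat\chi(\omega)\,(\mathcal C\,I^n)(\mathbf g+i\omega/E)\,d\omega,\qquad I(\mathbf g)=\sum_{i<j}\int_0^\infty\frac{e^{-s\xi_{ij}}B_{ij}(s)}{s(e^{\gamma s}-1)}ds.\tag{9}$$
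In any term of (9), the $n$-fold integral $I^n$ may be restricted to $\sum s_k\le2mE$, because the cutoffs annihilate the rest.

## III. The joint distribution of the free energies

In this section the end points are fixed. Constants may depend on them and on the order of expansion.

### 1. The generating function

Take $1\le R\le\gamma^{1/4}$, $a=g/(8R)$ and $E=\gamma^{1/2}$. Let
$$\mathcal D_R=\{r\in\mathbb C^m:\operatorname{Re}r_i\ge-R,\ |\operatorname{Im}r_i|\le1/R\}.$$
On $\mathcal D_R$, the modulus of one cluster factor, multiplied by $e^{C(|z|+|w|)/R}$, has integral at most
$$C\iint\frac{e^{-a(x^2+x'^2)/2}}{|2a+i(x-x')|}\,dx\,dx'\le C\sqrt R\log2R.$$
Call $\Phi$ *admissible* if $|\Phi|\le C(CR)^N(1+\Lambda)^Ce^{C\Lambda/R}$. Using $(1+\Lambda)^C\le C'R^Ce^{\Lambda/R}$ and summing over $N$, we get
$$|[\![\Phi]\!]|\le e^{CR^2}\quad\text{on }\mathcal D_R\text{ for admissible }\Phi.\tag{10}$$

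By (7), $|I|\le\pi^2\Lambda^2/(6\gamma^2)$ whenever $\operatorname{Re}g_p\ge g/2$. In a term of (9) with $n\ge K$, use this bound for $K$ of the energies. For the others, use $s/(e^{\gamma s}-1)\le1/\gamma$ and the restriction to the simplex. These terms sum to at most
$$C\Big(\frac ma\Big)^N\Big(\frac\Lambda\gamma\Big)^{2K}\sum_{j\ge0}\frac{(2mE\Lambda^2/\gamma)^j}{(j!)^2}\le C\Big(\frac ma\Big)^N\Big(\frac\Lambda\gamma\Big)^{2K}e^{C\Lambda/R}.$$

For $n<K$, the function $\mathcal CI^n$ is analytic and uniformly admissible in $\operatorname{Re}g_p>g/2$. Expand it in $\omega/E$, using Cauchy's estimates and the vanishing moments of $\hat\chi$. The $\omega$-integral then equals $(\mathcal CI^n)(\mathbf g)$ plus $E^{-2K}=\gamma^{-K}$ times an admissible function.

It remains to expand $I$ and $S$. Write $e^{sz}-e^{sw}=s\int_w^ze^{sx}dx$. This shows that the $k$-th derivative of $s^{-2}e^{-s\xi_{ij}}B_{ij}(s)$ is bounded by $\Lambda^2(\xi_{ij}+\Lambda)^k$ on $s\ge0$. Also,
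$$\int_0^\infty\frac{s^{k+1}ds}{e^{\gamma s}-1}=\frac{(k+1)!\,\zeta(k+2)}{\gamma^{k+2}}.$$
The function $\pi v/\sin\pi v$ and its derivatives are bounded on $0\le\operatorname{Re}v\le1/4$. Taylor's formula therefore expands $I$ and $S$ in $1/\gamma$ with polynomial coefficients. The remainders are at most $\gamma^{-K}C^{N+1}(1+\Lambda)^C$.

Define $W_k$ by the formal series identity
$$\sum_k\gamma^{-k}W_k(r)=[\![\,\mathcal C\,S\,e^I\,]\!].\tag{11}$$
Each $W_k$ is entire, and a contour shift shows that it does not depend on $a$. By (10), on $\mathcal D_R$,
$$\Big|W^E-\sum_{k<K}\gamma^{-k}W_k\Big|\le\gamma^{-K}e^{CR^2},\qquad|W_k|\le e^{CR^2}.\tag{12}$$

### 2. The distribution function

Define $F_k$ and $f_k$ by
$$\sum_k\gamma^{-k}F_k=\prod_i\frac1{\Gamma(1+\partial_i/\gamma)}\sum_k\gamma^{-k}W_k,\qquad f_k=\partial_1\cdots\partial_mF_k.\tag{13}$$
By (12), each fixed derivative of $F_k$ is at most $e^{CR^2}$ on $[-R,\infty)^m$. We claim that, for large $\gamma$,
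$$\Big|P_\gamma-\sum_{k<K}\gamma^{-k}F_k\Big|\le\gamma^{-K}e^{CR^2}\quad\text{on }[-R,\infty)^m,\qquad1\le R\le\gamma^{1/5}.\tag{14}$$

We use Post–Widder inversion. Let $n=\lceil\gamma^{3K}\rceil$, and let $\Gamma_i$ be independent Gamma variables of shape $n$. If $u=e^{-\gamma r}$, then
$$\sum_{j<n}\frac{(-u)^j\partial_u^j}{j!}=\prod_{j=1}^{n-1}\Big(1+\frac{\partial_r}{\gamma j}\Big).$$
This operator sends $e^{-uY}$ to $\mathbb P(\Gamma_1>uY)$. Hence
$$\mathbb P\Big(h(\xi_i)-\frac1\gamma\log\frac{\Gamma_i}n\le r_i\ \ \forall i\Big)=\prod_iQ_n(\partial_i/\gamma)\,W(r),\qquad Q_n(D)=n^{-D}\prod_{j=1}^{n-1}\Big(1+\frac Dj\Big).$$
Lemma 5 holds on the product of the half-planes $\operatorname{Re}u_i>0$. Apply Cauchy's estimate on the discs $|u_i'-u_i|<u_i$. It shows that replacing $W$ by $W^E$ costs at most $n^mme^{-g\sqrt\gamma}$.

The $k$-th Taylor coefficient of $Q_n$ is at most $(3\log n)^k/k!$ in modulus. Consider an entire function bounded by one on the polydisc of radius $1/R$ about $r$. A term of total order $k$ in $\prod_iQ_n(\partial_i/\gamma)$, applied to this function, contributes at most
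$$(3R\log n/\gamma)^k\le\gamma^{-k/2}.$$
So the operator preserves the size of the error in (12), and orders $k\ge2K$ may be dropped. The remaining coefficients differ from those of $1/\Gamma(1+D)$ by $O(1/n)$.

Finally, $\mathbb P(|\log(\Gamma_i/n)|>\gamma^{-K})\le C\gamma^{-K}$. The monotonicity of $P_\gamma$ and the bound on $\nabla F_k$ remove the variables $\Gamma_i$. This proves (14).

### 3. Total variation

The law of $h(\xi)$ does not depend on $\xi$. Corwin and Ghosal [17] proved that, uniformly in $\gamma\ge1$ and $s\ge0$,
$$\mathbb P(h(\xi)\le-s)\le Ce^{-cs^{5/2}},\qquad\mathbb P(h(\xi)\ge s)\le Ce^{-cs^{3/2}}.\tag{15}$$
Put $\mathcal V(r)=1+\max_i\max\{(r_i)_-^{5/2},(r_i)_+^{3/2}\}$. We first show that every derivative of every $f_k$ satisfies
$$|D^\alpha f_k(r)|\le Ce^{-c\mathcal V(r)}.\tag{16}$$

Let $Q$ be a box contained in the unit neighbourhood of $r$, with $\mathcal V=\mathcal V(r)$ large. By (14) and (15),
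$$\Big|\int_Qf_k\Big|\le\gamma^k\Big(Ce^{-c\mathcal V}+\sum_{j<k}\Big|\int_Qf_j\Big|\Big)+\gamma^{-1}e^{C\mathcal V^{4/5}}.$$
The left side does not depend on $\gamma$. Choose $\gamma=e^{c'\mathcal V}$ with $c'$ small. Induction on $k$ gives $|\int_Qf_k|\le Ce^{-c_k\mathcal V}$.

Now take difference quotients of the averages of $f_k$ over cubes of side $e^{-c''\mathcal V}$, with $c''$ small. The higher derivatives are at most $e^{C\mathcal V^{4/5}}$, so (16) follows. The same argument covers the $\xi$-derivatives of $f_0$, since (6) holds for complex gaps.

Next, the law of $\mathbf h$ is log-concave; see [18] for related results. For the inverse-gamma polymer, the logarithms of the partition functions ending on an antidiagonal are a marginal of a density of the form
$$\exp(\text{linear form}-\text{sum of exponentials of linear forms})$$
by [9]. Their law is log-concave by Prékopa's theorem. After affine changes of variables, they converge to $\mathbf h$ in the intermediate disorder limit [19]. Weak limits preserve log-concavity.

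By (14), $\mathbf h$ tends in law to $\mathbf A$, which has the continuous density $f_0$. For large $\gamma$, the law of $\mathbf h$ is therefore not carried by a hyperplane, and it has a log-concave density $p_\gamma$. Log-concave densities that converge weakly to a continuous density converge uniformly [20, Proposition 2]. Thus $p_\gamma\le C$. Being unimodal on lines, $p_\gamma$ has variation at most $2C$ on every line.

Consider the box $\mathcal V(r)\le(\log\gamma)^{1.1}$. By (15) and (16), its complement contributes less than any power of $1/\gamma$ to (1). Inside the box, both $e^{b|r|}$ and $e^{CR^2}$ are $\gamma^{o(1)}$.

Cut the box into cubes of side about $\gamma^{-K-1}$. Replacing $p_\gamma$ and the $f_k$ by their averages on the cubes costs $\gamma^{-K-1+o(1)}$ in $L^1$. There are $\gamma^{m(K+1)+o(1)}$ cubes. So (14), used to order $(m+1)(K+1)$, compares the averages with the same total error. The extra terms, of order $k\ge K$, are $O(\gamma^{-K})$ by (16). This proves (1) for large $\gamma$. For bounded $\gamma$, it follows from (15) and (16).

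### 4. The first coefficients

Let $\pi_k^i=\sum_{c_\alpha=i}(z_\alpha^k-w_\alpha^k)$. Then
$$S=1+\frac{\zeta(2)}{\gamma^2}\sum_\alpha v_\alpha^2+O(\gamma^{-4}),$$
$$I=\sum_{i<j}\Big[\frac{\zeta(2)}{\gamma^2}\pi_1^i\pi_1^j+\frac{\zeta(3)}{\gamma^3}\big(\pi_2^i\pi_1^j-\pi_1^i\pi_2^j-2\xi_{ij}\pi_1^i\pi_1^j\big)\Big]+O(\gamma^{-4}).$$

Inserting $\pi_1^i$ in $[\![\mathcal C]\!]$ amounts to applying $-\partial_i$. Inserting $\pi_2^i$ amounts to applying $-\partial_{\xi_i}$, as one sees in the variables $z_\alpha+\xi_{c_\alpha}$ and $w_\alpha+\xi_{c_\alpha}$.

If $\alpha\ne\beta$ have the same label, inserting $v_\alpha v_\beta$ leaves an integrand antisymmetric in $z_\alpha,z_\beta$. Hence $\sum v_\alpha^2$ may be replaced by $\sum_i(\pi_1^i)^2$. We obtain $W_0=F$, $W_1=0$ and
$$W_2=\frac{\zeta(2)}2\Big(\partial^2+\sum_i\partial_i^2\Big)F,\qquad W_3=\zeta(3)\sum_{i<j}\big(\partial_j\partial_{\xi_i}-\partial_i\partial_{\xi_j}-2\xi_{ij}\partial_i\partial_j\big)F.$$

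Since $\log\Gamma(1-D)=c_ED+\zeta(2)D^2/2+\zeta(3)D^3/3+\cdots$, equation (13) becomes
$$\sum_k\gamma^{-k}f_k=\Gamma(1-\partial/\gamma)f_0+\zeta(3)\gamma^{-3}\mathcal Lf_0+O(\gamma^{-4}).$$
The first term on the right is the Taylor expansion in $L^1$ of $\mathbb Ef_0(r+G/\gamma)$, which is the density of $\mathbf A-G/\gamma$. This proves (2).

Neither $\partial f_0$ nor $\partial^2f_0$ vanishes identically, because $f_0$ is a nonzero Schwartz function. For $m=1$, $\mathcal L=0$. For $m=2$, integration by parts and the stationarity of $\mathcal A$ give
$$\int r_1r_2\,\mathcal Lf_0\,dr=-2\xi_{12}\ne0.$$
For $m>2$, projection onto two coordinates cannot increase $d$. Theorem 1 is proved. ∎

## IV. Many end points and general boundary conditions

We now compare the two chains directly, without expanding any series. Constants are absolute except in the proof of Corollary 3.

### 1. An isometry between the chains

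The map
$$\mathcal J_0\tilde{\mathcal E}(b)=\mathcal E\big(((1-q^n)b_n)_n\big)\otimes\tilde{\mathcal E}\big((q^{n/2}b_n)_n\big)$$
preserves scalar products and total degree. Hence $\mathcal J=(\mathcal W\otimes1)\mathcal J_0\tilde{\mathcal W}^{-1}$ is an isometry from $\tilde{\mathcal F}$ into $\mathcal F\otimes\tilde{\mathcal F}$. With $\mathbf T=T\otimes q^{\delta L}$,
$$\mathcal J\tilde\Omega=\Omega\otimes1,\qquad\mathcal J\tilde T=\mathbf T\mathcal J.$$
Comparing symbols and using (5), we find $\mathcal J^*(O_u\otimes1)\mathcal J=\tilde O_u$. This operator is diagonal in the Schur basis.

A summable sequence $(x_n)_{n\ge0}$ is determined by the function $u\mapsto\sum x_n/(-uq^{-n};q)_\infty$ on $u>0$, since its first nonzero term dominates as $u\to\infty$. So $\mathcal J^*(1_{\lambda_1=n}\otimes1)\mathcal J$ is diagonal for every $n$. These operators are positive and sum to one. They therefore define a conditional law of $H$ given $\mu$, such that
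$$\mathcal J^*(O(H)\otimes1)\mathcal J=\mathbb E[O(H)\mid\mu]\tag{17}$$
for every bounded function $O$. We give $\mu$ its stationary law, and then $H$ also has its stationary law.

In particular, $\mathbb E[O_u\mid\mu]=\tilde O_u$. For $u>0$ and $x=ue^{\gamma H}$, we have $e^{-x}\le O_u\le1/(1+x)$. Thus
$$\mathbb P(H\le r\mid\mu)\le e^{1-\gamma(y_1-r)},\qquad\mathbb P(H>r\mid\mu)\le2\sum_je^{\gamma(y_j-r)}.\tag{18}$$

Take functions $O_j(H)$ and $\tilde O_j(\mu)$ with values in $[0,1]$, and put $n_j=k_{j+1}-k_j$. Define
$$\psi_1^-=\psi_m^+=\tilde\Omega,\qquad\psi^-_{j+1}=\tilde T^{n_j}\tilde O_j\psi_j^-,\qquad\psi_j^+=\tilde T^{n_j}\tilde O_{j+1}\psi^+_{j+1}.$$
Positivity of $\tilde T$ gives $0\le\psi_j^\pm\le\tilde\Omega$ coordinatewise. Set also
$$\Psi_1=\Omega\otimes1,\quad\Psi_{j+1}=\mathbf T^{n_j}O_j\Psi_j,\quad e_j=\Psi_j-\mathcal J\psi_j^-,\quad D_j=O_j\mathcal J-\mathcal J\tilde O_j.$$
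Then $e_1=0$ and
$$e_{j+1}=\mathbf T^{n_j}(O_je_j+D_j\psi_j^-).\tag{19}$$
The sum $\sum_j\langle\Psi_j,D_j\psi_j^+\rangle$ telescopes, and (17) gives
$$\Big|\mathbb E\prod_jO_j(\lambda^{k_j})-\mathbb E\prod_j\tilde O_j(\mu^{k_j})\Big|\le\sum_j\mathbb E\big|\mathbb E[O_j\mid\mu]-\tilde O_j\big|+\sum_j|\langle e_j,D_j\psi_j^+\rangle|.\tag{20}$$

### 2. Proof of Theorem 2(a)

Take $O_j=1_{H\le r_j}$ and $\tilde O_j=1_{y_1\le r_j}$, and let $p=\max_j\mathbb P(O_j\ne\tilde O_j)$. By (17), $\|D_j\psi_j^\pm\|^2\le p$. By (19), $\|e_j\|\le(j-1)\sqrt p$. So the right side of (20) is at most $m^2p$. Moreover,
$$\mathbb P(O_j\ne\tilde O_j)=2\,\mathbb P(H\le r_j<y_1)+\mathbb P(y_1\le r_j)-\mathbb P(H\le r_j).$$

Let $\delta\to0$, with each $r_j$ a continuity point of the law of $h(0)$. The first term is at most $C/\gamma$ in the limit, by (18) and the boundedness of the Tracy–Widom density. The remaining difference is at most $C/\gamma$ by Theorem 1 with $m=1$. Lemma 4 and right continuity finish the proof. ∎

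### 3. Proof of Theorem 2(b)

Put $M=\log(m\gamma)$, $\Delta=8M/\gamma$, $\beta=\gamma^{2/3}/(16M)$ and $p=\mathbb P(|H-y_1|>\Delta)$. We have
$$\sum_je^{\gamma(y_j-y_1)}\le e^{-y_1}\sum_je^{y_j},$$
and $\mathbb E\sum e^{y_j}$ tends to an absolute constant by (B.2). Apply (18) at $r=y_1\pm\Delta$, and separate the event $y_1<-\gamma\Delta/2$. For small $\delta$, this gives
$$p\le Ce^{-\gamma\Delta/2}=C(m\gamma)^{-4}.$$

Let $\bar H$ be the point of $[y_1-\Delta,y_1+\Delta]$ nearest to $H$. Choose
$$O_j(H)=\tanh\min\{M,\beta(r_j-H)_+\},\qquad\tilde O_j=\mathbb E[O_j(\bar H)\mid\mu].$$
Then $O_j(y_1+\Delta)\le\tilde O_j\le O_j(y_1-\Delta)$, and the first sum in (20) is at most $mp$.

For the second sum, put $R_j=(1-O_j^2)^{1/2}$ and $d_j^\pm=R_j^{-1}D_j\psi_j^\pm$. We use the identity
$$\frac{(\tanh x-\tanh x')^2}{1-\tanh^2x}=(1-\tanh^2x')\sinh^2(x-x').$$
Together with (17), it gives
$$\|d_j^\pm\|^2\le\sinh^2(2\beta\Delta)\big(\|\psi_j^\pm\|^2-\|\tilde O_j\psi_j^\pm\|^2\big)+pe^{2M}.$$
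Since $\tilde T$ is a contraction, the brackets sum over $j$ to at most one. Hence, for either sign,
$$\sum_j\|d_j^\pm\|^2\le C\gamma^{-2/3}.$$

The operators $O_j$ and $R_j$ commute and their squares sum to one. Therefore
$$\|O_je_j+R_jd_j^-\|^2+\|R_je_j-O_jd_j^-\|^2=\|e_j\|^2+\|d_j^-\|^2.$$
Summing and using (19), we get $\sum\|R_je_j-O_jd_j^-\|^2\le\sum\|d_j^-\|^2$. Consequently $\sum\|R_je_j\|^2\le4\sum\|d_j^-\|^2$, and
$$\sum_j|\langle e_j,D_j\psi_j^+\rangle|=\sum_j|\langle R_je_j,d_j^+\rangle|\le C\gamma^{-2/3}.$$

Both products in (20) vanish if some height exceeds $r_j+\Delta$. Both are at least $\tanh^mM\ge1-2\gamma^{-2}$ if all heights are below $r_j-M/\beta-\Delta$. Since $M/\beta=16M^2\gamma^{-2/3}$, Lemma 4 gives (b). ∎

### 4. Proof of Corollary 3

By the spatial estimate of Corwin, Ghosal and Hammond [21], the oscillation of $h$ on an interval of length $l\le1$ exceeds $s\sqrt l$ with probability at most $Ce^{-cs}$, uniformly in $\gamma\ge2$. This estimate and (15) pass to $\mathcal A$.

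We may assume $\gamma$ is large. Take a grid of mesh $\gamma^{-4/\alpha}$ in $[-\log\gamma,\log\gamma]$ containing $0$. With probability at least $1-C/\gamma$, the following hold:

- $h(0)\ge-\log\gamma$;
- $h(\xi)\le\xi^2/4$ for all $|\xi|\ge\log\gamma$;
- $h(\xi)-\xi^2+\varphi(\xi)$ oscillates by at most $C/\gamma$ on each cell.

On this event, the first variable in the corollary is within $C\gamma^{-1}\log\gamma$ of the maximum of $h(\xi)-\xi^2+\varphi(\xi)$ over the grid. The same argument applies to the second variable, with $\mathcal A$ in place of $h$. The grid has at most $\gamma^C$ points, so Theorem 2(b) compares the two maxima. ∎

## V. Conclusions

At fixed end points, the approach to the Airy$_2$ law is described to every order in $t^{-1/3}$. Through order $t^{-2/3}$, finite length acts as a rigid random displacement of the profile. The first departure from that picture appears at order $1/t$. For example, (1) and Section III.4 give, for fixed $\xi>0$,
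$$\operatorname{Cov}(h(0),h(\xi))=\operatorname{Cov}(\mathcal A(0),\mathcal A(\xi))+\frac{\pi^2}{6\gamma^2}-\frac{2\zeta(3)\xi}{\gamma^3}+O(\gamma^{-4}).$$

The constants in Theorem 1 are not claimed to be uniform as end points merge. Theorem 2(a) covers that regime with the optimal power of $t$. We do not claim that the exponent in Theorem 2(b) and Corollary 3 is optimal.

## Appendix A: The cluster series

### 1. Symbols

Let $b,b'$ be finitely supported. Define $J_k$ and $J'_k$ by
$$\sum_kJ_kX^k=\Big(\sum_kJ'_kX^{-k}\Big)^{-1}=\exp\sum_n\nu_n\big[(\rho_n+b_n)X^n-(\rho_n+b'_n)X^{-n}\big].$$
Consider the Schur measure with parameters $\tilde\rho+\tilde b$ and $\tilde\rho+\tilde b'$. By Okounkov's theorem [12], the points $\mu_j-j+1$ are determinantal with kernel
$$K(k,l)=\sum_{j\ge0}J_{k+j}J'_{l+j}.$$
This identity also holds for complex, exponentially decaying parameters.

Substitute $X=e^{\tau z}$, and put
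$$\Theta(z)=2\sum_n\nu_n\rho_n(\sinh n\tau z-n\tau z),\qquad\hat\sigma(v)=\tau\sum_{y\in\tau\mathbb Z-c}\sigma(y)e^{-yv}.$$
The Fredholm expansion of $\det(1-\sigma K)$ becomes
$$\sum_N\frac{(-1)^N}{N!}\int\prod_\alpha\frac{dz_\alpha dw_\alpha}{(2\pi i)^2}\hat\sigma(v_\alpha)e^{\Theta(z_\alpha)-\Theta(w_\alpha)}\det\Big[\frac\tau{1-e^{-\tau(z_\alpha-w_\beta)}}\Big]e^{\sum_n\nu_n[b_nA(n\tau)-b'_nA(-n\tau)]}.\tag{A.1}$$
Here $A(s)=\sum_\alpha(e^{sz_\alpha}-e^{sw_\alpha})$, and the contours are cut at $|\operatorname{Im}|=\pi/\tau$. By (5), this is the symbol of $\mathcal W^{-1}O_u\mathcal W$.

For $u=e^{-\gamma r}$, the function $\hat\sigma$ is uniformly bounded on $\operatorname{Re}v=2a$. It tends to $e^{-rv}(\pi/\gamma)/\sin(\pi v/\gamma)$.

### 2. The exponent

For later use, replace $\theta$ by $\theta'$, where $\theta/\theta'\to\kappa\in(0,1]$. With $s=n\tau$,
$$\nu_n\rho_n=\frac{\tau e^{-\theta'\gamma s/2}}{s(1-e^{-\gamma s})(1-e^{-\delta\gamma s})}.$$
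This lies between $\tau e^{-\theta'\gamma s/2}/(\delta\gamma^2s^3)$ and $(1+\gamma s)^2$ times that quantity. So the weights $s^3\nu_n\rho_n$ concentrate exponentially at $s=0$, and their total mass tends to $\kappa$. Hence, locally uniformly,
$$\Theta(z)\to\kappa z^3/3.\tag{A.2}$$

For fixed $a>0$ and $|x|\le\pi/\tau$,
$$\Theta(a)-\operatorname{Re}\Theta(a+ix)=2\sum_n\nu_n\rho_n\sinh(sa)(1-\cos sx)\ge c'\min(x^2,\theta|x|).\tag{A.3}$$
For the inequality, keep only the terms with $s\le\pi/\max(|x|,\theta'\gamma)$. For these terms, $1-\cos sx\ge2s^2x^2/\pi^2$. Since $\Theta$ is odd, (A.3) controls both contours.

### 3. Proofs of Lemma 5 and Lemma 4(ii)

Conjugate (4) by $\mathcal W$, with $O_i=O_{u_i}$. The transfer operators become $e^{-g_p'\tau L}$, where $g_p'=\gamma\delta(k_{p+1}-k_p)\to g_p$. Multiply each of them by $\chi(\tau L/E)$. All factors are contractions, so this changes (4) by at most $\sum_pe^{-g'_pE}$.

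Only finitely many degrees remain. On these, each operator agrees with the normally ordered Taylor series of its symbol, and Wick's rule is a finite identity. A contraction of mode $n$ between operators $i<j$ applies $\nu_n^{-1}\partial_{b_n}\partial_{b'_n}$, with the first derivative acting on symbol $i$ and the second on symbol $j$. By (A.1), it inserts $\nu_nB_{ij}(n\tau)$. In gap $p$, the value of $\tau L$ is the total energy $\ell_p$ of the contractions crossing that gap.

The result is the product of $m$ series (A.1) at $b=b'=0$, coupled by $X_E$ with $\nu$ replaced by its Riemann sum $\sum\nu_n\delta_{n\tau}$.

The bound (8) holds for this sum uniformly in $\delta$, because at most $x^n/n!$ positive integer $n$-tuples have sum at most $x$. Since $\theta\to\infty$, the decay (A.3) dominates $e^{C\Lambda}$. The determinants are at most $C^NN^{N/2}$ by Hadamard's inequality. Dominated convergence gives the limit $W^E(r)$.

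On the other hand, $1/(-(1-q)x;q)_\infty\to e^{-x}$ locally uniformly, and the left side is bounded by one for $\operatorname{Re}x\ge0$. By Lemma 4(i), the untruncated expression tends to $W(r)$. This proves Lemma 5.

Now apply the same argument to the Schur chain, with $\sigma=1_{y>r_i}$. The factor $S$ is absent and $\nu(ds)=ds/s$. As in (9), the truncated expression tends to
$$\int\hat\chi(\omega)\,[\![\mathcal C(\mathbf g+i\omega/E)]\!]\,d\omega.$$
By (6), this tends to $F(r)$ as $E\to\infty$. This proves Lemma 4(ii). ∎

## Appendix B: From the chain to the continuum polymer

### 1. The local dynamics

Write $(n)_q=(q;q)_n$. The $q$-polymer of Matveev–Petrov and Pei [22] vanishes on the axes and obeys
$$N_{ij}=V_{ij}+N_{i-1,j}+N_{i,j-1}-N_{i-1,j-1}-K_{ij}.$$
The $V_{ij}$ are independent, with $\mathbb P(V_{ij}=n)\propto(\hat\alpha_i\alpha_j)^n/(n)_q$. Let $A=N_{i-1,j}-N_{i-1,j-1}$ and $B=N_{i,j-1}-N_{i-1,j-1}$. Given the past, $K_{ij}$ is independent of $V_{ij}$ and equals $k$ with probability
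$$q^{(A-k)(B-k)}\frac{(A)_q(B)_q}{(k)_q(A-k)_q(B-k)_q}.$$

Pei [22, Theorem 3 and Corollary 1] gives the joint law of the $N_{ij}$ on an antidiagonal $i+j=l+1$. Reading the diagonals of his array as partitions, this is the law of the first parts at the peaks of a zigzag $q$-Whittaker process.

Choose $\hat\alpha_i\alpha_j=q^{\theta_n}$ on the layer $i+j=l+1-n$, where $\theta_n=\theta+n\delta$. By (3), the peaks of layer $0$ have weight proportional to
$$U(\lambda^1,\emptyset)\,T(\lambda^1,\lambda^2)\cdots T(\lambda^{l-1},\lambda^l)\,U(\lambda^l,\emptyset).$$
The powers of $T$ converge to the projection on $\Omega$. So, as $l\to\infty$, the middle of layer $0$ converges to the first parts of the stationary chain. The same holds for layer $n$, with $\theta_n$ in place of $\theta$. Along a subsequence, all layers converge jointly, and the recursion is preserved.

Put $Y=q^{-N}$, and let $M_n$ be its mean on layer $n$. This mean is finite by Section B.2. Shifting $k$ in the normalization of the law of $K$ gives
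$$\mathbb E(1-q^K)=(1-q^A)(1-q^B),$$
$$\mathbb E(1-q^K)(1-q^{K-1})=(1-q^A)(1-q^{A-1})(1-q^B)(1-q^{B-1}).$$
It follows that $\operatorname{Var}q^K\le(q^{-1}-1)q^{A+B}$. Hence, on layer $n$,
$$Y=q^{-V}(Y'+Y''-Y'''+\Xi),\qquad\mathbb E[\Xi\mid\text{past}]=0,\qquad\mathbb E[\Xi^2\mid\text{past}]\le(q^{-1}-1)Y'Y''.$$
Here $Y',Y''$ are the two neighbours on layer $n+1$, and $Y'''$ lies on layer $n+2$.

The $q$-binomial theorem gives $\mathbb Eq^{-jV}=\prod_{i=1}^j(1-q^{\theta_n-i})^{-1}$ for $j<\theta_n$. Since $K\le\min(A,B)$, we have $Y\ge q^{-V}Y'$, and so $M_{n+1}/M_n\le\varepsilon\theta_n$.

Fix $\kappa\in(0,1)$, and choose $n_0=O(\delta^{-2})$ with $\theta/\theta_{n_0}\to\kappa$. For $n<n_0$, the normalized variables $\hat Y=Y/M_n$ satisfy
$$\hat Y=\omega\,\frac{\hat Y'+\hat Y''}2+O_{L^1}(\delta^{5/2}),\qquad\omega=\frac{q^{-V}}{\mathbb Eq^{-V}}.\tag{B.1}$$
The weights $\omega$ are independent and have mean one. Their variance is $(1+o(1))/\theta_n$, and their fourth central moment is $O(\delta^2)$.

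### 2. Two moments

At $b=b'=0$, we have $J'=J$. Parseval's identity, (A.2) and (A.3) give, for $v>0$ and parameter $\theta'$,
$$\mathbb E\sum_je^{vy_j}=\frac\tau{1-e^{-\tau v}}\int_{-\pi/\tau}^{\pi/\tau}e^{2\operatorname{Re}\Theta(v/2+ix)}\frac{dx}{2\pi}\longrightarrow\frac{e^{\kappa v^3/12}}{2\sqrt{\pi\kappa v^3}}.\tag{B.2}$$

Let $\Sigma_k=\sum_je^{k\gamma y_j}$. Differentiate $\mathbb EO_u=\mathbb E\tilde O_u$ at $u=0+$. This is allowed by monotone convergence, since both integrands are completely monotone. We obtain
$$\mathbb Ee^{\gamma H}=\mathbb E\Sigma_1,\qquad\mathbb Ee^{2\gamma H}=\tfrac{1+q}2\,\mathbb E(\Sigma_1^2+\Sigma_2).$$
The kernel is symmetric, so $\operatorname{Var}\Sigma_1\le\mathbb E\Sigma_2$. Therefore $\operatorname{Var}\hat Y\le2\mathbb E\Sigma_2/(\mathbb E\Sigma_1)^2$.

On layer $n_0$, equation (B.2) now gives $\limsup\operatorname{Var}\hat Y\le C_\gamma\sqrt\kappa$. On layer $0$, it gives $\mathbb Ee^{\gamma H}\to e^{t/24}/\sqrt{2\pi t}$.

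### 3. Proof of Lemma 4(i)

Iterate (B.1) $n_0$ times, and replace $\hat Y$ on layer $n_0$ by one. The $L^1$ error is at most $C_\gamma\kappa^{1/4}+o(1)$. What remains at site $k_i$ is the average of $\prod_{n<n_0}\omega$ along a simple random walk with steps $\pm\frac12$ started at $k_i$.

Multiply space by $\delta$, and use the time $s=\theta_n\delta/4\in[1/t,1/(\kappa t)]$. The walk becomes a standard Brownian motion. A lattice cell has area $\delta^3/4$, and $\operatorname{Var}\omega\sim\delta/(4s)$.

We apply the polynomial chaos theorem of Caravenna, Sun and Zygouras [19]. It concerns multilinear polynomials in independent standardized variables with uniformly integrable squares. Such polynomials converge to a Wiener chaos series if their rescaled kernels converge in $L^2$ and their high-degree tails are uniformly small. Alberts, Khanin and Quastel [19] verify these conditions for random walk kernels. Our kernels differ from theirs by a bounded, uniformly convergent factor at each vertex. Joint convergence follows by taking linear combinations.

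With $p_s$ the heat kernel and $x=2\gamma^2\xi_i$, the limit is
$$1+\sum_{n\ge1}\int_{1/t<s_1<\dots<s_n<1/(\kappa t)}\prod_{j=1}^np_{s_j-s_{j-1}}(x_j-x_{j-1})\,s_j^{-1/2}\,\eta(ds_j\,dx_j),\qquad(s_0,x_0)=\Big(\frac1t,\frac xt\Big).$$

The inversion $(s,x')\mapsto(1/s,x'/s)$ turns the Brownian motion into a Brownian bridge between $(t,x)$ and $(0,0)$. At each vertex, it multiplies the spatial density by $s$ and the white noise by $s^{-3/2}$. The series is therefore the chaos expansion of $Z(t,x)/p_t(x)$, with the noise removed on $[0,\kappa t]$. As $\kappa\to0$, it tends to $Z(t,x)/p_t(x)$ in $L^2$.

Multiplying by the limiting mean, we obtain, jointly in $i$ and in law,
$$e^{\gamma H(\lambda^{k_i})}\longrightarrow e^{t/24+x^2/2t}Z(t,x)=e^{\gamma h(\xi_i)}.\qquad∎$$

## References

1. V. Dotsenko, *Replica Bethe ansatz derivation of the Tracy–Widom distribution of the free energy fluctuations in one-dimensional directed polymers*, J. Stat. Mech. (2010) P07010.
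2. P. Calabrese, P. Le Doussal, A. Rosso, EPL 90 (2010) 20002.
3. T. Sasamoto, H. Spohn, Nucl. Phys. B 834 (2010) 523.
4. G. Amir, I. Corwin, J. Quastel, Comm. Pure Appl. Math. 64 (2011) 466.
5. M. Prähofer, H. Spohn, J. Stat. Phys. 108 (2002) 1071.
6. J. Quastel, S. Sarkar, J. Amer. Math. Soc. 36 (2023) 251; B. Virág, *The heat and the landscape I*, arXiv:2008.07241; X. Wu, *The KPZ equation and the directed landscape*, arXiv:2305.00547.
7. P. L. Ferrari, R. Frings, J. Stat. Phys. 144 (2011) 1123.
8. S. Prolhac, H. Spohn, arXiv:1011.4014; V. Dotsenko, arXiv:1304.6571; T. Imamura, T. Sasamoto, H. Spohn, arXiv:1305.1217.
9. V.-L. Nguyen, N. Zygouras, *Variants of geometric RSK, geometric PNG and the multipoint distribution of the log-gamma polymer*, IMRN (2017).
10. E. Dimitrov, *Two-point convergence of the stochastic six-vertex model to the Airy process*, arXiv:2006.15934.
11. A. Borodin, I. Corwin, Probab. Theory Relat. Fields 158 (2014) 225.
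12. A. Okounkov, Selecta Math. 7 (2001) 57; A. Okounkov, N. Reshetikhin, J. Amer. Math. Soc. 16 (2003) 581.
13. T. Imamura, M. Mucciconi, T. Sasamoto, *Identity between restricted Cauchy sums for the q-Whittaker and skew Schur polynomials*, arXiv:2106.11913.
14. A. Borodin, J. Math. Phys. 59 (2018) 023301; A. Borodin, V. Gorin, SIGMA 12 (2016) 102; V. Gorin, S. Sodin, *The KPZ equation and moments of random matrices* (2018).
15. E. Dimitrov, *KPZ and Airy limits of Hall–Littlewood random plane partitions*, Ann. Inst. H. Poincaré Probab. Stat. 54 (2018); G. Barraquand, P. Le Doussal, A. Rosso, *Stochastic growth in time-dependent environments*, Phys. Rev. E 101 (2020).
16. I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed., Oxford, 1995.
17. I. Corwin, P. Ghosal, *Lower tail of the KPZ equation*, arXiv:1802.03273; *KPZ equation tails for general initial data*, arXiv:1810.07129.
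18. J. Baslingker, M. Krishnapur, M. Madiman, *Log-concavity in one-dimensional Coulomb gases and related ensembles* (2024).
19. T. Alberts, K. Khanin, J. Quastel, Ann. Probab. 42 (2014) 1212; F. Caravenna, R. Sun, N. Zygouras, J. Eur. Math. Soc. 19 (2017) 1.
20. M. Cule, R. Samworth, Electron. J. Stat. 4 (2010) 254.
21. I. Corwin, P. Ghosal, A. Hammond, *KPZ equation correlations in time*, Ann. Probab. 49 (2021) 832.
22. K. Matveev, L. Petrov, *q-randomized Robinson–Schensted–Knuth correspondences and random polymers*, arXiv:1504.00666; Y. Pei, *A q-Robinson–Schensted–Knuth algorithm and a q-polymer*, arXiv:1610.03692.
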